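\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathbb{N}_{\omega}}
\newcommand{\s}{\sigma}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\un}{\mathsf{un}}
\newcommand{\bin}{\mathsf{bin}}
\newcommand{\Spec}{\mathbf{Spec}}
\newcommand{\minmod}{\mathbf{minmod}}
\newcommand{\Low}{\mathbf{Low}}
\newcommand{\Up}{\mathbf{Up}}
\newcommand{\size}{\mathit{size}}
\newcommand{\wit}{\mathit{wit}}
\newcommand{\card}{\mathit{card}}
\newcommand{\Tset}{\T_{\mathrm{set}}}
\newcommand{\question}[1]{\par\noindent\textbf{Q:} #1\par}
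\newcommand{\answer}[1]{\noindent\textbf{A:} #1\par\medskip}

\title{Theory Combination Within NP: Small Minimal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shiny theories, or equivalently decidable strongly polite theories, can be combined with any decidable theory over a disjoint signature. We determine which theories can be combined with every theory in $\NP$ without leaving $\NP$. We consider first-order theories over countable signatures that share only a fixed finite set of sorts. The answer is: exactly the smooth theories whose minimal models have polynomial size, and for which satisfiability within a size bound, given in unary, is in $\NP$. These are also exactly the theories in $\NP$ that are strongly polite with a polynomial-time witness, where witnesses may use fresh propositional variables. No complexity-theoretic hypothesis is needed, and a single finitely axiomatized theory detects every failure. We also obtain three further sharp combination theorems for $\NP$, in which sizes may be written in binary or be infinite, and analogues for several larger complexity classes.
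\end{abstract}

\section{Introduction}

Quisani\footnote{The character is Gurevich's. The idea of bringing him to theory combination is borrowed from Toledo and Zohar~\cite{TZ}.} finds Author staring at a terminal.

\medskip
\noindent\textbf{Quisani:} How long has that solver been running?\par
\noindent\textbf{Author:} Since breakfast. The formula mixes two theories, and quantifier-free satisfiability is in $\NP$ for each. I have been wondering when the same holds for their combination.\par\medskip

\question{Didn't Nelson and Oppen settle that?}
\answer{For stably infinite theories, yes~\cite{NO,Oppen}. One guesses which shared variables are equal and consults both solvers. But bit-vectors, for instance, are not stably infinite. Once one theory may bound the size of its models, the other has to say how small its own models can be.}

\question{Which is what shiny theories do.}
\answer{Right. Their models can be enlarged at will, and a computable function returns the finite sizes of the minimal ones. They can be combined with every decidable theory~\cite{TinZar}. Toledo and Zohar isolated this \emph{minimal model function}, allowed it to take infinite values, and charted how its computability interacts with seven other properties~\cite{TZ}. The cases they left open have since been settled~\cite{PTZB,PTZ25}.}

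\question{I thought solvers preferred politeness.}
\answer{They do. Minimal sizes are expensive: for a conjunction of disequalities, the minimal size is a chromatic number. The polite method~\cite{RRZ,JB} instead rewrites the formula into a \emph{witness}, whose variables name all elements of some model. Casal and Rasga proved that strong politeness and shininess coincide for decidable theories~\cite{CR13,CR18}, but their equivalence is about computability.}

\question{Could some third method do better than both?}
\answer{Not for decidability. Przybocki, Toledo and Zohar proved, for one sort, that only shiny theories can be combined with all decidable theories~\cite{PTZ26}, and more such \emph{sharp} theorems followed~\cite{closure,twogen}. On complexity, the closest converse I know is by Bodirsky and Greiner~\cite{BG}. It concerns polynomial time and the Nelson--Oppen conditions, for certain $\omega$-categorical theories, and assumes $\mathsf{P}\neq\NP$.}

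\question{So a shiny theory in $\NP$ might still have a hard combination?}
\answer{Yes. Finite sets with cardinality constraints are in $\NP$ and shiny with respect to their elements. Yet their combination with a suitable finitely axiomatized theory in $\NP$ is $\NEXP$-complete.}

\question{Then which theories are safe?}
\answer{Fix finitely many shared sorts. A first-order theory over a countable signature stays in $\NP$ with every disjoint partner in $\NP$ exactly when it is itself in $\NP$ and strongly polite with a \emph{polynomial-time} witness. The witness may use fresh propositional variables. Equivalently, the theory is smooth, its minimal models have polynomial size, and upper bounds on their sizes have short certificates.}

\question{That a fast witness suffices is no surprise.}
\answer{None at all. The content is in the converse. A small model property is the usual way to prove membership in $\NP$. Here membership in $\NP$, by any algorithm whatsoever, forces a small model property, and then a fast witness can be built.}

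\question{Assuming $\NP\neq\NEXP$, or something stronger?}
\answer{Assuming nothing. The difficulty is that the large minimal models might be barely superpolynomial, and occur at sparse, unpredictable lengths. A diagonalization of Fortnow and Santhanam~\cite{FS} can be made to strike next to every formula at once. With several sorts, one also needs a gap between the entries of a minimal size.}

\question{And must I give up my sets?}
\answer{No. The same argument gives a sharp theorem in which sizes are written in binary. It covers the sets, and asks a little more of the partner.}

\question{Then fix notation in Section~\ref{sec:prelim}, and tell me in Section~\ref{sec:small} what ``small'' means. State the main theorem in Section~\ref{sec:main}. I would like the algorithms first, in Section~\ref{sec:suff}, and the converse afterwards, in Section~\ref{sec:nec}. Keep the consequences for Section~\ref{sec:cons}, and whatever you cannot do for Section~\ref{sec:concl}.}
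\answer{Agreed. Three technical proofs will wait in the appendix.}

\section{Preliminaries}\label{sec:prelim}

\subsection{First-Order Many-Sorted Logic}

We work in many-sorted first-order logic with equality, mostly with the notation of~\cite{TZ}. Signatures are countable. Their symbols are coded by strings so that well-formedness and sorts can be checked in polynomial time, and $|\phi|$ is the length of the code of $\phi$. As in SMT-LIB, formulas may contain propositional variables. These have no sort and simply receive truth values. The sentences $\psi^{\s}_{\geq n}$ and $\psi^{\s}_{\leq n}$ say that the domain of sort $\s$ has at least, respectively at most, $n$ elements.

A \emph{theory} $\T$ is the class of all interpretations that satisfy some set of sentences. We say that $\T$ \emph{is in} a complexity class if $\T$-satisfiability of quantifier-free formulas is.

Throughout, $S$ is a fixed finite non-empty set of sorts. Every theory has these sorts, and possibly others. A \emph{partner} of $\T$ is a theory $\T'$ whose signature shares with that of $\T$ only the sorts in $S$ and their equalities. The theory $\T\oplus\T'$ is axiomatized by the axioms of both.

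Let $\N=\{1,2,\ldots\}\cup\{\aleph_0\}$, and order $\N^S$ coordinatewise. The \emph{size} of an interpretation $\A$ is $\size(\A)=(\min\{|\s^{\A}|,\aleph_0\})_{\s\in S}$. The \emph{spectrum} of a quantifier-free formula $\phi$ is
\[\Spec_{\T}(\phi)=\{\size(\A):\A\text{ is a $\T$-interpretation satisfying }\phi\}.\]
By the L\"owenheim--Skolem theorem, each of its elements is the size of a countable such $\A$.

\subsection{Theory Combination Properties}

All properties are taken with respect to $S$, and $\phi$ is always quantifier-free.

\smallskip\noindent\textbf{Arrangements } Let $V$ be a finite set of variables with sorts in $S$, with an equivalence relation that respects sorts. Its \emph{arrangement} is the conjunction of $x=y$ for all equivalent $x,y\in V$, and of $\neg(x=y)$ for all inequivalent $x,y\in V$ of the same sort.

\smallskip\noindent\textbf{Smoothness } $\T$ is \emph{smooth} if, whenever a $\T$-interpretation $\A$ satisfies $\phi$ and $\kappa_\s\geq|\s^\A|$ are cardinals for $\s\in S$, some $\T$-interpretation $\B$ satisfies $\phi$ with $|\s^\B|=\kappa_\s$ for all $\s\in S$. The spectra of a smooth theory are upward closed.

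\smallskip\noindent\textbf{Strong politeness } A \emph{strong witness}~\cite{JB} is a computable map $\wit$ on quantifier-free formulas such that:
\begin{enumerate}
\item[(i)] $\phi$ is $\T$-equivalent to $\exists\vec{x}.\,\wit(\phi)$, where $\vec{x}$ lists the new variables, propositional ones included;
\item[(ii)] for every arrangement $\delta$, if $\wit(\phi)\wedge\delta$ is $\T$-satisfiable, then it is satisfied by a $\T$-interpretation in which every element of a sort in $S$ is the value of one of its variables.
\end{enumerate}
An ordinary \emph{witness} only needs (ii) for the empty arrangement. $\T$ is \emph{(strongly) polite} if it is smooth and has a (strong) witness.

\smallskip\noindent\textbf{Minimal model function } We write $\minmod_{\T}(\phi)$ for the set of minimal elements of $\Spec_\T(\phi)$. On satisfiable formulas this is the minimal model function of~\cite{TZ}. Since $\N^S$ is well-founded, every element of a spectrum lies above a minimal one. $\T$ is \emph{stably finite} exactly when all entries of all minimal elements are finite~\cite{TZ}. It is \emph{shiny} if it is smooth and stably finite and $\minmod_\T$ is computable.

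\smallskip
We need two known facts. The first is an instance of~\cite[Theorem~3]{PTZB}, which requires enlargements to finite cardinalities only.

\begin{lemma}\label{lem:smooth}
A stably finite theory whose spectra are upward closed is smooth.
\end{lemma}

The second underlies all disjoint combination methods (see~\cite{TH,Fontaine}).

\begin{lemma}\label{lem:fuse}
Let $\T_1,\T_2$ be partners. Let $\phi_1,\phi_2$ be quantifier-free formulas over their respective signatures, with no common propositional variable, and let $V$ be the set of their common variables. Then $\phi_1\wedge\phi_2$ is $\T_1\oplus\T_2$-satisfiable iff $\Spec_{\T_1}(\phi_1\wedge\delta)\cap\Spec_{\T_2}(\phi_2\wedge\delta)\neq\emptyset$ for some arrangement $\delta$ on $V$.
\end{lemma}

\begin{proof}
An interpretation of the combination supplies $\delta$ and a common size. Conversely, take two countable interpretations of the same size, and identify their domains of sorts in $S$ along bijections that match the values of the variables in $V$.
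\end{proof}

Any mixed formula can be brought to this form in nondeterministic polynomial time: guess truth values for its atoms and propositional variables, and name its subterms by fresh variables. We call this \emph{purification}.

\section{On Small Minimal Models}\label{sec:small}

Whether a size is small depends on how it is written. We use four \emph{numeral systems} $\nu$: unary ($\un$), binary ($\bin$), and their extensions $\un_\omega$ and $\bin_\omega$ by a one-letter numeral for $\aleph_0$.

Given $\nu$, let $\lambda(m)$ be the length of the numeral of $m\in\N$, with $\lambda(\aleph_0)=\infty$ if $\aleph_0$ has no numeral. For a tuple $m$, let $\lambda(m)=\max_{\s}\lambda(m_\s)$. For $h\geq1$, let $\beta(h)$ be the largest finite number whose numeral has length at most $h$, so $\beta(h)$ is $h$ or $2^h-1$. Put $\beta(\infty)=\aleph_0$.

In the following two decision problems, $q\in\N^S$ is written in the system $\nu$:
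\begin{align*}
\Low^\nu_\T&=\{(\phi,q): z\leq q\text{ for some }z\in\Spec_\T(\phi)\},\\
\Up^\nu_\T&=\{(\phi,q): z\geq q\text{ for some }z\in\Spec_\T(\phi)\}.
\end{align*}

\begin{definition}
$\T$ is \emph{$\nu$-candid} if $\Up^\nu_\T\in\NP$. It is \emph{$\nu$-thrifty} if:
\begin{enumerate}
\item[(a)] its spectra are upward closed;
\item[(b)] for some polynomial $p$, we have $\lambda(m)\leq p(|\phi|)$ for all $\phi$ and all $m\in\minmod_\T(\phi)$;
\item[(c)] $\Low^\nu_\T\in\NP$.
\end{enumerate}
\end{definition}

Polynomials are always taken to be non-decreasing.

\begin{proposition}\label{prop:basic}
Every $\nu$-thrifty or $\nu$-candid theory is in $\NP$. Every theory in $\NP$ is $\un$-candid. Every $\un$-thrifty or $\bin$-thrifty theory is shiny.
\end{proposition}

\begin{proof}
To decide satisfiability in a thrifty theory, guess $q$ with $\lambda(q)\leq p(|\phi|)$ and check $\Low^\nu_\T$. In a candid theory, check $\Up^\nu_\T$ with $q=(1,\ldots,1)$. For the second claim, conjoin to $\phi$ the statement that $q_\s$ fresh variables of sort $\s$ are distinct, for each $\s\in S$. For the third, (b) gives stable finiteness, Lemma~\ref{lem:smooth} gives smoothness, and (b) and (c) let us compute $\minmod_\T$ by a finite search.
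\end{proof}

\begin{example}
A theory in $\NP$ is $\nu$-candid for all four systems if it is stably infinite, since then every non-empty spectrum contains $(\aleph_0,\ldots,\aleph_0)$. The same holds if the sorts in $S$ have fixed finite cardinalities, as for fixed-width bit-vectors. The theory $\T_\infty$ of infinite sets, over the empty one-sorted signature, is $\un_\omega$-thrifty but not $\bin$-thrifty.
\end{example}

\begin{example}
Consider the structures with a sort of elements, interpreted as any non-empty set, a sort for its finite subsets, and a sort for the integers. The symbols are $\emptyset,\cup,\cap,\setminus,\{\cdot\},\in,\card,0,1,+,<$. Let $\Tset$ be axiomatized by the sentences true in all these structures, and let $S$ consist of the sort of elements.
\end{example}

\begin{restatable@placeholder}\end{restatable@placeholder}
\begin{proposition}\label{prop:set}
$\Tset$ is $\bin$-thrifty, and hence shiny and in $\NP$. It is not $\un$-thrifty.
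\end{proposition}

\begin{proof}[Proof sketch]
The positive part follows from known bounds for sets with cardinalities (Appendix~\ref{app:set}). For the negative part, the formula
\[\chi_n:=\ (i_0=1)\wedge\bigwedge_{j<n}(i_{j+1}=i_j+i_j)\wedge(i_n<\card(Z))\]
has length polynomial in $n$, and its spectrum is $\{z:z>2^n\}$.
\end{proof}

\section{The Main Theorem}\label{sec:main}

\question{To check that a theory is safe, must I try every partner?}
\answer{One is enough. It depends only on $S$, and it has finitely many axioms.}

\begin{theorem}\label{thm:main}
There is a finitely axiomatized theory $\U$ in $\NP$, over a finite signature with the sorts in $S$ and one further sort, such that the following are equivalent for every theory $\T$ (renamed, if necessary, to be a partner of $\U$).
\begin{enumerate}
\item $\T\oplus\T'$ is in $\NP$ for every partner $\T'$ in $\NP$.
\item $\T\oplus\U$ is in $\NP$.
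\item $\T$ is smooth, all entries of all tuples in $\minmod_\T(\phi)$ are bounded by a fixed polynomial in $|\phi|$, and $\Low^{\un}_\T\in\NP$.
\item $\T$ is in $\NP$, and is strongly polite with a strong witness computable in polynomial time.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:basic}, condition~3 says that $\T$ is $\un$-thrifty, and the partners in condition~1 are the $\un$-candid ones. So the equivalence of the first three conditions is a case of the next result.

\begin{theorem}\label{thm:sharp}
Let $\nu$ be one of the four numeral systems.
\begin{enumerate}
\item $\T\oplus\T'$ is in $\NP$ for every $\nu$-candid partner $\T'$ iff $\T$ is $\nu$-thrifty. One finitely axiomatized $\nu$-candid partner $\U_\nu$, independent of $\T$, suffices for the test.
\item $\T\oplus\T'$ is in $\NP$ for every $\nu$-thrifty partner $\T'$ iff $\T$ is $\nu$-candid.
\end{enumerate}
\end{theorem}

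Thus each line of Table~\ref{tab:four} is a combination theorem for $\NP$ in which neither class can be enlarged.

\begin{table}[h]\centering
\begin{tabular}{l|l|l}
$\nu$ & Minimal sizes on the thrifty side & Partner certifies ``size at least $q$'' for\\\hline
$\un$ & polynomial & unary $q$ (any theory in $\NP$)\\
$\bin$ & at most exponential & binary $q$\\
$\un_\omega$ & polynomial or $\aleph_0$ & unary or infinite $q$\\
$\bin_\omega$ & at most exponential, or $\aleph_0$ & binary or infinite $q$
\end{tabular}
\caption{The four sharp theorems. The descriptions apply to each sort in $S$.}\label{tab:four}
\end{table}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:sharp}: The Algorithms}\label{sec:suff}

\subsection{Exchanging Sizes}

The following is the shiny method~\cite{TinZar}, with the minimal size guessed rather than computed. Passing cardinality constraints between solvers is also a familiar idea; see, for example,~\cite{WPK}.

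\begin{proposition}\label{prop:suff}
If $\T_1$ is $\nu$-thrifty and its partner $\T_2$ is $\nu$-candid, then $\T_1\oplus\T_2$ is in $\NP$.
\end{proposition}

\begin{proof}
Purify the input to $\phi_1\wedge\phi_2$. Guess an arrangement $\delta$ on the common variables and a tuple $q$ with $\lambda(q)\leq p(|\phi_1\wedge\delta|)$. Verify that $(\phi_1\wedge\delta,q)\in\Low^\nu_{\T_1}$ and $(\phi_2\wedge\delta,q)\in\Up^\nu_{\T_2}$.

If both checks succeed, there are $z_i\in\Spec_{\T_i}(\phi_i\wedge\delta)$ with $z_1\leq q\leq z_2$. By upward closure $z_2$ lies in both spectra, and Lemma~\ref{lem:fuse} applies. Conversely, if $z$ lies in both spectra, any $q\in\minmod_{\T_1}(\phi_1\wedge\delta)$ below $z$ is a successful guess.
\end{proof}

\subsection{Polynomial-Time Witnesses}

A witness could list every arrangement of the variables together with its minimal sizes, but there are exponentially many arrangements. Ours instead asks the interpretation to supply a certificate for its own arrangement.

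\begin{proposition}\label{prop:wit}
Conditions 3 and 4 of Theorem~\ref{thm:main} are equivalent.
\end{proposition}

\begin{proof}
Assume condition~3, with polynomial $p$. Given $\phi$, let $X$ be the set of its variables with sorts in $S$. Take $N\geq2$, polynomial in $|\phi|$, such that $N\geq p(|\phi\wedge\delta|)$ for all arrangements $\delta$ on $X$. Introduce fresh propositional variables $e_{xy}$, for $x,y\in X$ of the same sort, and $g_{\s,i}$, for $\s\in S$ and $1\leq i\leq N$.

Since $\Low^\un_\T\in\NP$, the Cook--Levin construction~\cite{Cook} yields in polynomial time a propositional formula $C$, in these and further fresh variables, with the following property. A valuation of the $e_{xy}$ and $g_{\s,i}$ extends to one satisfying $C$ iff:
\begin{itemize}
\item the $e_{xy}$ describe an arrangement $\delta$ on $X$;
\item for each $\s\in S$ there is $q_\s\geq1$ such that $g_{\s,i}$ is true exactly for $i\leq q_\s$; and
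\item $(\phi\wedge\delta,q)\in\Low^\un_\T$.
\end{itemize}
Let $C'$ result from $C$ by replacing each $e_{xy}$ with the atom $x=y$. With fresh variables $y_{\s,i}$ of sort $\s$, put
\[\wit(\phi)=\phi\wedge C'\wedge\bigwedge_{\s\in S}\ \bigwedge_{1\leq i<j\leq N}\big(g_{\s,j}\rightarrow\neg(y_{\s,i}=y_{\s,j})\big).\]

For (i), $\wit(\phi)$ clearly implies $\phi$. Conversely, let a $\T$-interpretation $\A$ satisfy $\phi$, and let $\delta$ be the arrangement it induces on $X$. Choose $q\in\minmod_\T(\phi\wedge\delta)$ below $\size(\A)$. Its entries are at most $N$. We can therefore satisfy $C'$ with this $q$, and give $y_{\s,1},\ldots,y_{\s,q_\s}$ distinct values.

For (ii), let a $\T$-interpretation $\A$ satisfy $\wit(\phi)\wedge\delta'$, where $\delta'$ is any arrangement. Let $W$ be the set of variables of this formula with sorts in $S$, and let $n_\s$ be the number of values that those of sort $\s$ take in $\A$. As $\A$ satisfies $C'$, it describes $\delta$ and $q$ with $(\phi\wedge\delta,q)\in\Low^\un_\T$. The last conjunct gives $n\geq q$. By smoothness, some $\T$-interpretation $\B$ of size exactly $n$ satisfies $\phi\wedge\delta$.

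Now $\A$ and $\B$ induce the same arrangement on $X$. So we can reassign the variables of $W\setminus X$ in $\B$ to make the arrangements on $W$ agree as well. Then $W$ names every element of $\B$ with sort in $S$. Finally, give the fresh propositional variables their values from $\A$. The result satisfies $\wit(\phi)\wedge\delta'$. Hence $\wit$ is a strong witness, and $\T$ is in $\NP$ by Proposition~\ref{prop:basic}.

Assume now condition~4. Let $W$ consist of the variables of $\wit(\phi)$ with sorts in $S$, and one fresh variable of each sort in $S$. Call an arrangement $\delta$ on $W$ \emph{good} if $\wit(\phi)\wedge\delta$ is $\T$-satisfiable, and let $n(\delta)$ count its classes in each sort. By (i) and (ii), $n(\delta)\in\Spec_\T(\phi)$ for every good $\delta$. By (i), every element of $\Spec_\T(\phi)$ lies above $n(\delta)$ for some good $\delta$. So all entries of minimal elements are at most $|\wit(\phi)|+1$. Moreover, $(\phi,q)\in\Low^\un_\T$ iff some good $\delta$ has $n(\delta)\leq q$, which is an $\NP$ condition.
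\end{proof}

The propositional variables matter only in degenerate cases, but there they do matter. The proof of the following is in Appendix~\ref{app:bool}.

\begin{proposition}\label{prop:bool}
Suppose some sort has at least two elements in every $\T$-interpretation. Then the witness of Theorem~\ref{thm:main} can be chosen to introduce no propositional variables. Without this assumption that is not always possible, unless $\mathsf{P}=\NP$.
\end{proposition}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:sharp}: The Converse}\label{sec:nec}

We probe $\T$ with a \emph{test theory}, as in~\cite{PTZ26}. Tying the sizes of models to the computations of a machine goes back to Bonacina et al.~\cite{BGNRZ}. Our test theory imposes a size bound, and lifts it when a hard condition holds. Its own solver has to evaluate that condition only on inputs that are long enough to pay for it.

\subsection{Test Theories}

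A \emph{test family} assigns a set $X_w\subseteq\N^S$ to each binary word $w$. We require sets $\Gamma_w$ of sentences over the empty signature with sorts $S$, recursively enumerable uniformly in $w$, such that $\A\vDash\Gamma_w$ iff $\size(\A)\in X_w$. The family is \emph{$\nu$-candid} if
\[\{(w,q): z\geq q\text{ for some }z\in X_w\}\in\NP,\]
with $q$ written in $\nu$.

\begin{lemma}\label{lem:real}
For every $\nu$-candid test family there is a finitely axiomatized $\nu$-candid theory $\U$, over a finite signature with sorts $S\cup\{\rho\}$, with the following property. From $w$ one can compute in polynomial time a quantifier-free formula $\theta_w$, all of whose variables have sort $\rho$, such that $\Spec_\U(\theta_w)=X_w$.
\end{lemma}

\begin{proof}[Proof sketch]
The sort $\rho$ carries an automaton that accepts at most one word, and accepting $w$ forces the size into $X_w$. A theorem of Craig and Vaught makes the axiomatization finite, at the cost of new predicates. We hide these behind quantifiers, so that quantifier-free formulas learn nothing from them. The full proof is in Appendix~\ref{app:real}.
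\end{proof}

By Lemma~\ref{lem:fuse}, for every partner $\T$ of such a $\U$ and every $\phi$ over the signature of $\T$,
\begin{equation}\label{eq:test}
\phi\wedge\theta_w\text{ is $\T\oplus\U$-satisfiable}\iff\Spec_\T(\phi)\cap X_w\neq\emptyset.
\end{equation}

\subsection{A Diagonal Language}

The construction here is that of Fortnow and Santhanam~\cite[Theorem~21]{FS}, with an arbitrary word in place of their padding.

Let $M_1,M_2,\ldots$ list the nondeterministic Turing machines with two choices per step, each appearing infinitely often. Choose the list so that $s$ steps of $M_k$ on $w$, along given choices, can be simulated in time polynomial in $k+|w|+s$. Let $L_k$ be the set of words $w$ that $M_k$ accepts within $|w|^k$ steps. Every language in $\NP$ agrees with some $L_k$ on all words of length at least $2$.

For $k\geq1$ and a word $a$, let $\langle k,a\rangle=1^k01^{|a|}0a$. A word $w=\langle k,a\rangle c$ determines $k$, $a$ and $c$. We call $a$ its \emph{header}, and put $t(w)=(|w|+1)^k$. Writing $u=\langle k,a\rangle$ and $r=|u|^k$, we put $w=uc$ in the language $D$ iff
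\begin{itemize}
\item $|c|<r$, and both $w0$ and $w1$ belong to $L_k$; or
\item $|c|=r$, and the run of $M_k$ on $u$ along the choices $c$ does not accept within $r$ steps.
\end{itemize}
No other words belong to $D$.

\begin{lemma}\label{lem:diag}\leavevmode
\begin{enumerate}
\item $D$ is decidable, and $\{(w,1^s):w\in D\text{ and }s\geq t(w)\}\in\NP$.
\item For every $A\in\NP$ there is a polynomial $P$ with the following property. For \emph{every} word $a$, the languages $A$ and $D$ disagree on some $w$ with header $a$ and $t(w)\leq P(|a|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Membership of $w$ in $D$ is certified by at most two runs, of at most $t(w)$ steps each. This gives the first item.

For the second, choose $k$ so that $A$ agrees with $L_k$ on words of length at least $2$. Given $a$, let $u$ and $r$ be as above, and suppose that $D$ agrees with $L_k$ on all $uc$ with $|c|\leq r$. For $|c|<r$, we then have $uc\in L_k$ iff both $uc0$ and $uc1$ are in $L_k$. By induction, $u\in L_k$ iff $uc\in D$ for all $c$ of length $r$. The latter says that no run of $M_k$ on $u$ accepts within $r$ steps, that is, $u\notin L_k$. This is a contradiction.

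So $A$ and $D$ disagree on some $w=uc$ with $|c|\leq r$. Then $t(w)\leq(|u|+|u|^k+1)^k$, where $|u|=k+2|a|+2$.
\end{proof}

\subsection{The Theory $\U_\nu$}

Fix $\nu$, and an encoding of tuples by words with linear overhead. We define $X_w$ from the header of $w$, which may be of one of two kinds.

\smallskip\noindent\textbf{Bound headers } These are tuples $(\phi,J,x,h)$. Here $\phi$ is any string, $J\subseteq S$, and $x\in\N^J$ is written in $\nu$. The last component $h$ is a positive integer in binary; if $\nu$ has no numeral for $\aleph_0$, it may also be the symbol $\infty$. We put $X_w=\{z:z\leq b\}$, where
\[b_\s=\begin{cases}
x_\s&\text{if }\s\in J,\\
\beta(h)&\text{if }\s\notin J\text{ and }w\in D,\\
\beta(\min\{h,t(w)\})&\text{if }\s\notin J\text{ and }w\notin D.
\end{cases}\]

\smallskip\noindent\textbf{Pair headers } These are triples $(x,y,v)$, where $x\leq y$ are tuples in $\N^S$ written in $\bin_\omega$, and $v$ is a word. Let $H$ be the halting set. We put $X_w=\{y\}$ if $v\in H$, and $X_w=\{x,y\}$ otherwise. Such two-point tests are already used for decidability in~\cite{PTZ26,twogen}.

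\smallskip
For all other words, $X_w=\N^S$.

\begin{lemma}\label{lem:family}
This is a $\nu$-candid test family.
\end{lemma}

\begin{proof}
For a bound header, $b$ is computable from $w$. Let $\Gamma_w$ consist of the sentences $\psi^\s_{\leq b_\s}$ with $b_\s$ finite. For a pair header, let $\Delta_x$ and $\Delta_y$ be the sets of cardinality sentences that fix the size to be $x$ and $y$, respectively. Enumerate all disjunctions $\gamma\vee\gamma'$ with $\gamma\in\Delta_x$ and $\gamma'\in\Delta_y$, and also all of $\Delta_y$ if $v$ appears in $H$.

Now let $(w,q)$ be given. For a pair header, the question is just whether $q\leq y$. For a bound header, $q\leq b$ holds iff:
\begin{itemize}
\item $q_\s\leq x_\s$ for all $\s\in J$;
\item $q_\s$ is finite and $\lambda(q_\s)\leq h$ for all $\s\notin J$; and
\item either $\lambda(q_\s)\leq t(w)$ for all $\s\notin J$, or $w\in D$.
\end{itemize}
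Everything except $w\in D$ can be checked in polynomial time. That condition matters only when some $\lambda(q_\s)$ exceeds $t(w)$. In that case the input is longer than $t(w)$, and the first item of Lemma~\ref{lem:diag} applies.
\end{proof}

Let $\U_\nu$ be the theory that Lemma~\ref{lem:real} provides for this family.

\begin{proposition}\label{prop:nec}
If $\T\oplus\U_\nu$ is in $\NP$, then $\T$ is $\nu$-thrifty.
\end{proposition}

\begin{proof}
By~\eqref{eq:test}, the set $E=\{(\phi,w):\Spec_\T(\phi)\cap X_w\neq\emptyset\}$ is in $\NP$.

For (a), suppose that $x\in\Spec_\T(\phi)$ and $y\geq x$, but $y\notin\Spec_\T(\phi)$. Then $(\phi,\langle1,(x,y,v)\rangle)\in E$ iff $v\notin H$. This decides the halting problem, which is impossible.

For (c), note that $(\phi,q)\in\Low^\nu_\T$ iff $(\phi,\langle 1,(\phi,S,q,1)\rangle)\in E$.

For (b), let $A$ be the set of words $w$ with a bound header $(\phi,J,x,h)$ such that $\phi$ is a quantifier-free formula over the signature of $\T$ and $(\phi,w)\in E$. Then $A\in\NP$. Let $P$ be the polynomial that Lemma~\ref{lem:diag} gives for $A$.

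Take any $\phi$ and any $m\in\minmod_\T(\phi)$, and put $h=\lambda(m)$. This can be $\infty$ only if $\nu$ has no numeral for $\aleph_0$. Let $\|h\|$ be the length of $h$ in binary, with $\|\infty\|=1$, and let $\ell_0=|\phi|+\|h\|$. For $\ell\geq\ell_0$, define
\[J_\ell=\{\s\in S:\lambda(m_\s)\leq\ell\},\qquad a_\ell=(\phi,\,J_\ell,\,m|_{J_\ell},\,h).\]
Then $a_\ell$ is a bound header of length at most $d\ell$, for a constant $d$ that depends only on $S$. Put $Q(\ell)=\ell+P(d\ell)$.

\smallskip
\emph{Claim: if $J_\ell\neq S$, then $J_{Q(\ell)}$ is strictly larger than $J_\ell$.}

Suppose not. Take $w$ with header $a_\ell$ and $t(w)\leq P(|a_\ell|)$ on which $A$ and $D$ disagree. Then $\lambda(m_\s)>Q(\ell)\geq t(w)$ for every $\s\notin J_\ell$. Let $b$ be the bound that defines $X_w$. It agrees with $m$ on $J_\ell$.

Suppose first that $w\in D$, and let $\s\notin J_\ell$. If $h=\infty$, then $b_\s=\aleph_0\geq m_\s$. If $h$ is finite, then $1<\lambda(m_\s)\leq h$, so $m_\s$ is finite and at most $\beta(h)=b_\s$. Hence $m\in\Spec_\T(\phi)\cap X_w$, and $w\in A$.

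Suppose instead that $w\notin D$. Then $b_\s\leq\beta(t(w))<m_\s$ for every $\s\notin J_\ell$, and there is such a sort. So $b$ lies strictly below $m$. As $m$ is minimal, $X_w$ misses $\Spec_\T(\phi)$, and $w\notin A$.

In both cases $A$ and $D$ agree on $w$, a contradiction. This proves the claim.

\smallskip
Let $R$ be the $|S|$-fold iterate of $Q$, a polynomial independent of $\phi$ and $m$. The claim gives $J_{R(\ell_0)}=S$, that is,
\[h\leq R(|\phi|+\|h\|).\]
In particular $h$ is finite. If $\|h\|\leq|\phi|$, then $h\leq R(2|\phi|)$. Otherwise $h\leq R(2\|h\|)$, which holds for only finitely many integers $h$. This proves (b).
\end{proof}

\subsection{The Other Side}

\begin{proposition}\label{prop:dual}
If $\T\oplus\T'$ is in $\NP$ for every $\nu$-thrifty partner $\T'$, then $\T$ is $\nu$-candid.
\end{proposition}

\begin{proof}
Let $\T'$ have a nullary predicate $G_q$ for each tuple $q$ that can be written in $\nu$, coded by its numerals. The axioms are $G_q\rightarrow\psi^\s_{\geq n}$, for all $\s\in S$ and all finite $n\leq q_\s$.

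Given a formula $\psi$, consider an arrangement on its variables, together with truth values for its predicates and propositional variables, that make it true. This choice is realized in exactly the sizes above one tuple: the coordinatewise maximum of $1$, the numbers of classes, and the indices of the true predicates. That tuple has numerals of length at most $|\psi|$ and can be computed in polynomial time. The spectrum of $\psi$ is the union of these sets over all choices, so $\T'$ is $\nu$-thrifty.

Finally, $\phi\wedge G_q$ is $\T\oplus\T'$-satisfiable iff $(\phi,q)\in\Up^\nu_\T$.
\end{proof}

\subsection{Summary}

Propositions~\ref{prop:suff} and~\ref{prop:nec} give the first item of Theorem~\ref{thm:sharp}, and Propositions~\ref{prop:suff} and~\ref{prop:dual} give the second. Taking $\U=\U_\un$ gives the equivalence of conditions 1, 2 and 3 of Theorem~\ref{thm:main}. Proposition~\ref{prop:wit} adds condition~4. \qed

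\section{Consequences}\label{sec:cons}

\subsection{Finitely Axiomatized Theories}

For many theories, all that has to be checked is model-theoretic.

\begin{corollary}
Let $\T$ be finitely axiomatized over a finite signature whose set of sorts is $S$. Then $\T$ satisfies the conditions of Theorem~\ref{thm:main} iff it is smooth and its minimal models have polynomial size. In particular, if such a $\T$ is one-sorted and polite with a polynomial-time witness, then it is strongly polite with a polynomial-time strong witness.
\end{corollary}

\begin{proof}
We have $\Low^\un_\T\in\NP$, since one can guess an interpretation of size at most $q$ and check the axioms and $\phi$ in it. With one sort, an ordinary witness bounds the only minimal size by $|\wit(\phi)|$.
\end{proof}

\subsection{Sets with Cardinalities}

\begin{corollary}
Let $S$ consist of the sort of elements of $\Tset$. Then $\Tset\oplus\T'$ is in $\NP$ for every $\bin$-candid partner $\T'$, and in $\NEXP$ for every partner $\T'$ in $\NP$. For some finitely axiomatized partner in $\NP$, it is $\NEXP$-complete.
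\end{corollary}

\begin{proof}
The first claim follows from Propositions~\ref{prop:set} and~\ref{prop:suff}. For the second, run the same algorithm, but convert $q$ to unary before passing it to $\T'$.

For the third, take a $\NEXP$-complete language $K$ in $\mathsf{NTIME}(2^n)$. Let $X_w=\N$ if $w\in K$, and $X_w=\{1,\ldots,2^{|w|}\}$ otherwise. This test family is $\un$-candid, since $w\in K$ has to be verified only when $q>2^{|w|}$. Apply Lemma~\ref{lem:real}. By~\eqref{eq:test}, $\chi_{|w|}\wedge\theta_w$ is satisfiable iff $w\in K$.
\end{proof}

\subsection{Larger Complexity Classes}

More resources do not remove the need for polynomial size, if the partner receives them too.

\begin{theorem}\label{thm:classes}
Let $\mathsf{C}$ be $\Sigma^p_j$ for some $j\geq1$, or $\mathsf{PSPACE}$, or $\mathsf{EXP}$. Then $\T\oplus\T'$ is in $\mathsf{C}$ for every partner $\T'$ in $\mathsf{C}$ iff $\T$ is smooth, its minimal models have polynomial size, and $\Low^\un_\T\in\mathsf{C}$.
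\end{theorem}

\begin{proof}
Each of these classes is $\NP^O$ for a decidable oracle $O$. Give this oracle to all time-bounded machines in Proposition~\ref{prop:suff} and Section~\ref{sec:nec}, with $\nu=\un$. The language $D$ remains decidable, so we still have a test family. Every language in $\mathsf{C}$ is decidable, so the proof of (a) stands. The remaining arguments only simulate machines, and are unchanged.
\end{proof}

If the partners stay in $\NP$, the cost of combination follows the growth of the minimal model function, up to composition.

\begin{theorem}\label{thm:growth}
Let $f$ be increasing and time-constructible with $f(n)\geq n^2$. Write $f^k$ for its $k$-th iterate, and let $\mathsf{C}_f=\bigcup_k\mathsf{NTIME}(f^k)$. Then $\T\oplus\T'$ is in $\mathsf{C}_f$ for every partner $\T'$ in $\NP$ iff $\T$ is smooth, $\Low^\un_\T\in\mathsf{C}_f$, and for some $k$ all entries of all tuples in $\minmod_\T(\phi)$ are at most $f^k(|\phi|+1)$.
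\end{theorem}

\begin{proof}
The class $\mathsf{C}_f$ contains $\NP$ and its time bounds are closed under composition. So the algorithm of Proposition~\ref{prop:suff}, with the new bound on $q$, proves sufficiency.

For necessity, take $\nu=\un$, and replace the clock $n^k$ by $f^k(n)$ in the definitions of $L_k$, $r$ and $t$. By time-constructibility, $t(w)\leq s$ can be decided in time polynomial in $|w|+s$. Hence the first item of Lemma~\ref{lem:diag} and Lemma~\ref{lem:family} still hold, and the resulting $\U_\un$ is in $\NP$. The second item of Lemma~\ref{lem:diag} now holds for every $A\in\mathsf{C}_f$, with $P(n)=f^j(n+2)$ for some $j$.

Repeat the proof of Proposition~\ref{prop:nec} with $\infty$ as the last component of each header $a_\ell$. This is allowed for $\un$, and we still have $m\in X_w$ when $w\in D$. Now $\ell_0=|\phi|+1$, so we obtain $\lambda(m)\leq R(|\phi|+1)$, where $R$ is bounded by an iterate of $f$. Lemma~\ref{lem:smooth} then gives smoothness.
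\end{proof}

For instance, $f(n)=4^n$ characterizes the theories whose combinations with all partners in $\NP$ have elementary complexity.

\section{Conclusion and Future Work}\label{sec:concl}

\question{Let me see if I have it. Computable minimal models keep a combination decidable. Small ones, with short certificates, keep it in $\NP$.}
\answer{For smooth theories, yes. And whoever promises $\NP$ against every partner in $\NP$ has, knowingly or not, a strongly polite theory with a polynomial-time witness.}

\question{What about theories that preserve $\NEXP$?}
\answer{I do not know. Exponential bounds are not closed under composition, and the diagonal language stores a whole run in its input. Neither Theorem~\ref{thm:classes} nor Theorem~\ref{thm:growth} applies.}

\question{Anything else?}
\answer{The theory $\U$ has a private sort, and I have not characterized the theories that are safe against finitely axiomatized partners without one. I have also left aside methods in which neither side has upward closed spectra, such as gentle combination~\cite{Fontaine}.}

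\question{Your solver is still running, by the way.}
\answer{Well, I only promised $\NP$.}

\appendix

\section{Proof of Proposition~\ref{prop:set}}\label{app:set}

Call the structures that define $\Tset$ \emph{standard}. A sentence is consistent with $\Tset$ iff it holds in a standard structure. Hence $\phi$ is $\Tset$-satisfiable iff it is satisfiable in a standard structure. Likewise, a finite $n$ belongs to its spectrum iff it is satisfiable in a standard structure with $n$ elements.

Let $Y$ be the union of the set variables of $\phi$ and the singletons of its element variables. In a standard structure, the truth of $\phi$ is unaffected by adding elements, or by deleting elements outside $Y$ while keeping at least one. So a non-empty spectrum is $\{z:z\geq m\}$, where $m$ is the least possible value of $\max\{1,\card(Y)\}$. This proves (a).

It also shows that $(\phi,q)\in\Low^\bin_{\Tset}$ iff $\phi\wedge\card(Y)<q+1$ is satisfiable. The number $q$ can be defined by $O(\log q)$ equations, and elements can be treated as sets of cardinality one. We obtain an instance of quantifier-free Boolean algebra with Presburger arithmetic, whose satisfiability problem is in $\NP$~\cite{KR}. This proves (c).

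For (b), fix the truth values of the atoms of $\phi$ in some standard model. Introduce an unknown for the cardinality of each Venn region inside $Y$. Write each integer variable as a difference of two unknowns, and express the set literals through cardinalities. Replace each integer disequality by the strict inequality that holds in the model, and add slack unknowns.

The result is a solvable system of linear equations over the non-negative integers, and each of its solutions describes a standard model of $\phi$. It has $r$ equations, $n$ unknowns, and integer entries of absolute value at most $a$, where $r$, $a$ and $\log n$ are polynomial in $|\phi|$. By~\cite{Papa}, such a system has a solution whose entries are at most $n(ra)^{2r+1}$. So $\log m$ is polynomial in $|\phi|$.

Proposition~\ref{prop:basic} now shows that $\Tset$ is shiny and in $\NP$. The formulas $\chi_n$ show that it is not $\un$-thrifty. \qed

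\section{Proof of Proposition~\ref{prop:bool}}\label{app:bool}

Suppose the sort $\tau$ always has at least two elements. In the witness of Proposition~\ref{prop:wit}, replace each new propositional variable by an equality between two fresh variables of sort $\tau$. These equalities can take any truth values, so (i) still holds. Consider (ii). If $\tau\in S$, the new variables belong to $W$, whose arrangement is preserved. If $\tau\notin S$, we assign them in $\B$ so as to reproduce the truth values from $\A$.

For the second claim, take one sort and a nullary predicate $G_w$ for each word $w$. Let $\T$ have the axioms $G_w\rightarrow\psi_{\geq2}$ for $w\notin\mathrm{SAT}$. This theory is smooth, and its minimal sizes are at most $|\phi|+2$. To verify $\Low^\un_\T$, guess truth values and an arrangement with at most $q$ classes that satisfy $\phi$. If $q=1$, also guess a satisfying assignment for each $w$ such that $G_w$ occurs in $\phi$ and is true. So $\T$ satisfies the conditions of Theorem~\ref{thm:main}.

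Suppose that $\T$ has a polynomial-time strong witness that introduces no propositional variables. Let $\A_w$ be the one-element interpretation in which $G_w$ is the only true predicate. We show that $\A_w\vDash\wit(G_w)$ iff $w\in\mathrm{SAT}$, which puts $\mathrm{SAT}$ in $\mathsf{P}$.

If $w\in\mathrm{SAT}$, then $\A_w$ is a $\T$-interpretation satisfying $G_w$. It admits only one assignment of the variables, so it satisfies $\wit(G_w)$ by (i).

Conversely, suppose $\A_w\vDash\wit(G_w)$. Adding a second element gives a $\T$-interpretation of $\wit(G_w)\wedge\delta$, where $\delta$ identifies all variables of $\wit(G_w)$ with one fresh variable. By (ii), some one-element $\T$-interpretation satisfies $\wit(G_w)$, and hence $G_w$. So $w\in\mathrm{SAT}$. \qed

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

\noindent\textbf{An infinite axiomatization } Equip the new sort $\rho$ with unary predicates $I,F$ and binary predicates $E_0,E_1$. We read them as the initial states, final states and transitions of an automaton. For $w=w_1\cdots w_n$, let
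\[\theta_w=I(x_0)\wedge\bigwedge_{i=1}^nE_{w_i}(x_{i-1},x_i)\wedge F(x_n).\]
Its existential closure $\alpha_w$ says that the automaton accepts $w$. Let $\U_0$ be axiomatized by
\[\{\psi^\rho_{\geq n}:n\geq1\}\ \cup\ \{\neg(\alpha_w\wedge\alpha_v):w\neq v\}\ \cup\ \{\alpha_w\rightarrow\gamma:w\in\{0,1\}^*,\ \gamma\in\Gamma_w\}.\]
Clearly $\Spec_{\U_0}(\theta_w)\subseteq X_w$. For the reverse inclusion, take a path spelling $w$ and infinitely many isolated states, with domains of any size in $X_w$.

\smallskip\noindent\textbf{A finite axiomatization } We use the following theorem of Craig and Vaught~\cite{CV}, which strengthens a result of Kleene. If a one-sorted theory over a finite signature is recursively axiomatizable and has only infinite models, then its models are exactly the reducts of the models of a single sentence with additional predicates.

The axioms of $\U_0$ are recursively enumerable, so $\U_0$ is recursively axiomatizable. View each of its models as a one-sorted structure on the disjoint union of the domains, with a unary predicate for each sort. This structure is infinite, so the theorem applies. Translate the resulting sentence back, splitting its quantifiers and additional predicates according to sorts. We get a many-sorted sentence $\Theta$ whose models have as reducts exactly the models of $\U_0$.

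Now replace each atom $R(\vec{x})$ of $\Theta$, where $R$ is an additional predicate, by $\exists u.\,\forall v.\,R'(\vec{x},u,v)$. Here $R'$ is a new predicate, and $u,v$ are fresh variables of sort $\rho$. Let $\U$ be axiomatized by the resulting sentence. Every model of $\U$ has a model of $\U_0$ as its reduct. Moreover:

\begin{quote}
$(*)$ Every model of $\U_0$ expands to a model of $\U$, even if the values of the predicates $R'$ are prescribed on finitely many tuples.
\end{quote}

To see this, first expand the model to satisfy $\Theta$. On each unprescribed tuple, give $R'(\vec{x},u,v)$ the value of $R(\vec{x})$. Recall that $\rho$ is infinite. If $R(\vec{x})$ holds, any $u$ outside the prescribed tuples makes $\forall v.\,R'(\vec{x},u,v)$ true. If it fails, then for every $u$, any $v$ outside the prescribed tuples makes $R'(\vec{x},u,v)$ false. So each replacing formula defines $R$, and $(*)$ follows. In particular, $\Spec_\U(\theta_w)=X_w$.

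\smallskip\noindent\textbf{Candor } The signature of $\U$ has no function symbols. Given $(\psi,q)$, guess a sort-respecting equivalence relation on the variables of $\psi$. Also guess truth values for its propositional variables and atoms, compatible with that relation, and check that they make $\psi$ true. Let $q'_\s$ be the maximum of $q_\s$ and the number of classes of sort $\s$. Let $G$ be the finite automaton on the classes of sort $\rho$ in which exactly the atoms guessed true hold. Then:
\begin{itemize}
\item if $G$ accepts no word, accept;
\item if $G$ accepts two different words, reject;
\item if $G$ accepts exactly one word $w$, verify that some $z\in X_w$ has $z\geq q'$.
\end{itemize}
These cases can be told apart in polynomial time. Find a shortest accepted word $w$, which is shorter than the number of states. Then test the product of $G$ with an automaton for the complement of $\{w\}$ for emptiness. As the test family is $\nu$-candid, the whole procedure runs in nondeterministic polynomial time.

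Suppose it accepts. Extend $G$ by infinitely many isolated states. Extend the classes of sorts in $S$ to domains of size $q'$ in the first case, and of size $z$ in the third. This is a model of $\U_0$. By $(*)$, it expands to a model of $\U$ in which the remaining atoms have their guessed values. So $(\psi,q)\in\Up^\nu_\U$.

Conversely, let a $\U$-interpretation $\A$ with $\size(\A)\geq q$ satisfy $\psi$, and make the guesses that describe $\A$. Then $\size(\A)\geq q'$, and every word accepted by $G$ is accepted by the automaton of $\A$. So $G$ accepts at most one word, and if it accepts $w$, then $\size(\A)\in X_w$. Hence the procedure accepts, and $\U$ is $\nu$-candid. \qed

\end{document}
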